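\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{sp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\bf On the exact spectral factorization of matrix functions\\ with incommensurate delays}
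\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

{\small{\bf Abstract.} For rational matrix functions, an exact triangular factorization can be turned into an exact spectral factorization. We ask whether this remains true when the entries also contain exponentials $e^{-i\la x}$ with arbitrary real delays $\la$. We find all finite sets of delays for which the basic step of the Janashia--Lagvilava method has a closed form whatever the rational coefficients are. They are the sets on which a subtractive algorithm terminates, and the paraunitary factor is then an explicit cascade of delays and rational lossless filters. For three delays in general position the condition is that the largest exceed the sum of the other two. For four delays it involves the Rauzy gasket and cannot be expressed by finitely many polynomial inequalities.}

\vskip0.2cm\noindent{\small{\em MSC:} 47A68, 42A75, 11J70}

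\vskip0.2cm\noindent{\small{\em Keywords:} Matrix spectral factorization, paraunitary matrix functions, incommensurate delays, Schur algorithm, Rauzy gasket}

\section{Introduction}

A spectral factorization of a bounded matrix function $S$ on the real line is a representation
\begin{equation}\label{SF}
S(x)=S_+(x)S_+^*(x),\qquad x\in\bR,
\end{equation}
where the entries of $S_+$ belong to the space $H^\infty$ of the upper half-plane and $\det S_+$ is outer. It exists if $S$ is positive definite a.e.\ and $(1+x^2)^{-1}\log\det S$ is integrable, and $S_+$ is unique up to a constant unitary right factor \cite{WM}.

The Janashia--Lagvilava method \cite{JL,JLE} starts from a triangular factorization $S=MM^*$ and reduces \eqref{SF}, one row at a time, to the case $S=FF^*$ with
\begin{equation}\label{F}
F=\begin{pmatrix}I_{m-1}&0\\ \phi&1\end{pmatrix},\qquad \phi=(\phi_1,\ldots,\phi_{m-1}).
\end{equation}
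In this case $\det S_+$ is constant, and the task is to find the unitary-valued function
\begin{equation}\label{U}
U=F^{-1}S_+ .
\end{equation}
After a change of variable from the circle to the line, the two known exact versions of this step read as follows.

\smallskip
{\bf Theorem} (\cite[Th.~1]{JLE}, \cite[Th.~1.1]{EMS}). {\em If the $\phi_j$ are polynomials in $e^{-ix}$, then $U$ is a Laurent polynomial in $e^{ix}$. If they are bounded rational functions with known poles, then $U$ is rational. In both cases $U$ is obtained from a finite linear system.}
\smallskip

From the rational case, Ephremidze, Mishuris and Spitkovsky \cite[Th.~1.2]{EMS} deduce that an exact triangular factor with known poles yields an exact spectral factor. In the same spirit, an exact factorization of the determinant suffices for the exact Wiener--Hopf factorization of a matrix polynomial which is nonsingular on the contour \cite{AAM}.

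Both classes in the theorem consist of {\em quasi-polynomials}, that is, of finite sums
\[
\sum\nolimits_\mu R_\mu e_\mu,\qquad e_\mu(x)=e^{i\mu x},\quad \mu\in\bR,
\]
with rational coefficients $R_\mu$. These functions describe filters whose delays need not be multiples of a common unit. {\em If $\phi$ is a quasi-polynomial, can $U$ still be found exactly?} The triangular factor is given and the determinant equals $1$, so the rational theory suggests that it can. We show that the answer depends on the arithmetic of the {\em delays} of $\phi$, by which we mean the numbers $\la>0$ such that $e_{-\la}$ occurs in some $\phi_j$.

Let $\La=\{\la_0>\la_1>\dots>\la_d\}$ be a set of positive numbers. If $d\ge1$, its {\em reduction} is obtained by reflecting the largest element in the second largest, and discarding the result if it is not positive:
\begin{equation}\label{red}
\La'=\{\la_1,\ldots,\la_d,\;2\la_1-\la_0\}\cap(0,\infty).
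\end{equation}
We say that $\La$ {\em terminates} if finitely many reductions lead to a one-point set. We call $\La$ {\em free} if the differences $\la_0-\la_k$, $1\le k\le d$, are linearly independent over $\bQ$. A {\em cascade} is a finite product of rational paraunitary matrices and matrices $\diag(e_{\mu_1},\ldots,e_{\mu_m})$.

\begin{theorem}\label{T1}
Suppose that $\La$ terminates. Let the $\phi_j$ be quasi-polynomials whose coefficients are bounded on $\bR$ and whose delays belong to $\La$. Then $U$ is a cascade, which can be constructed explicitly. In particular, the entries of $S_+$ are quasi-polynomials.
\end{theorem}

No other set of delays has this property, even if quotients are allowed. We say that a matrix function has a {\em closed form} if its entries are quotients of quasi-polynomials.

\begin{theorem}\label{T2}
Suppose that $\La$ does not terminate. Let $m=2$ and
\begin{equation}\label{phi}
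\phi=\sum\nolimits_{\la\in\La}R_\la e_{-\la},
\end{equation}
where the $R_\la$ are nonzero rational functions bounded on $\bR$. There is a set $\cC\subset\bC^\La$ of full measure, depending only on $\La$, such that for $c\in\cC$ neither $U$ nor $S_+$ has a closed form in each of the following cases:

{\rm(a)} $R_\la(x)=c_\la x^{-k}+O(x^{-k-1})$ as $x\to\infty$, with the same $k\ge1$ for all $\la$;

{\rm(b)} $R_\la=tc_\la$, where $t>0$ lies outside a countable set depending on $c$.

\noindent The set $\cC$ contains all vectors with positive entries. If $\La$ is free, it contains all vectors with nonzero entries.
\end{theorem}

To describe terminating sets, take a triple $p$ of nonnegative numbers and repeatedly subtract from its largest entry the sum of the other two. Let $\eta(p)$ be the modulus of the first negative number which appears, and put $\eta(p)=0$ if none does. The points $(p_1:p_2:p_3)$ with $\eta(p)=0$ form the {\em Rauzy gasket} \cite{Lev,AS,DHS}.

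\begin{theorem}\label{T3}
Every finite set of positive numbers contained in an arithmetic progression terminates. Let now $\La$ be free, and put $\ep=\la_0-\la_1-\dots-\la_d$.

{\rm(i)} If $\La$ terminates, then $\ep>0$. For $d=2$ the converse holds.

{\rm(ii)} If $d=3$ and $\ep>0$, then $\La$ terminates if and only if
\[
\eta\big(\la_1+\tfrac\ep2,\ \la_2+\tfrac\ep2,\ \la_3+\tfrac\ep2\big)<\tfrac\ep2 .
\]
Moreover, an arbitrary quadruple $\la_0>\la_1>\la_2>\la_3>0$ with $\ep=0$ is a limit of free terminating quadruples if and only if $(\la_1:\la_2:\la_3)$ belongs to the Rauzy gasket.
\end{theorem}

Thus two delays never obstruct exact factorization, while three may. For instance, for
\[
\phi(x)=\frac{e^{-i\la x}+e^{-i\sqrt2\,x}+e^{-ix}}{x+i}
\]
the spectral factor has a closed form when $\la=3$ and has none when $\la=2$. For triangular factors of arbitrary size we obtain the following counterpart of \cite[Th.~1.2]{EMS}. As there, the determinant may vanish on the contour.

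\begin{corollary}\label{C1}
Let $\Gamma$ be a subgroup of $\bR$. Consider the lower triangular matrices $M$ whose entries are quasi-polynomials with bounded coefficients and frequencies in $\Gamma$, and whose diagonal entries are rational and nonzero. All the products $MM^*$ have spectral factors in closed form if and only if any two nonzero elements of $\Gamma$ are commensurable.
\end{corollary}

If one asks for a realization of $U$ as a cascade, the restrictions on the coefficients in Theorem~\ref{T2} can be removed in several situations.

\begin{theorem}\label{T4}
Let $m=2$, and let $\phi$ be given by \eqref{phi} with arbitrary nonzero bounded rational coefficients.

{\rm(i)} If $\La$ is free, then $U$ is a cascade if and only if $\La$ terminates.

{\rm(ii)} If $\la_{d-1}+\la_d\ge\la_0$, in particular if all delays lie in one octave $[\la_0/2,\la_0]$, then $U$ is a cascade if and only if $\La$ is contained in an arithmetic progression.

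{\rm(iii)} If the differences of the delays span a two-dimensional space over $\bQ$, then finitely many steps of the algorithm \eqref{schur} below decide whether $U$ is a cascade.
\end{theorem}

\begin{remark}
The closest earlier results outside the rational setting concern almost periodic factorization. For constant coefficients, $S_+$ is known to be an absolutely convergent series of exponentials \cite{RSW,BKS}. Explicit factorizations are known for many triangular matrices with diagonal entries $e_{\la}$ and $e_{-\la}$; see \cite{QRS,SY,BKS}. Gaps between frequencies and reductions of Euclidean type play a role there as well, and special cases of Theorem~\ref{T1} may be obtainable from that work. We are not aware of an earlier necessary and sufficient condition on the delays for a finite spectral factor.
\end{remark}

\begin{remark}
Two of our tools are borrowed. One is the Schur, or layer stripping, step for lossless filters; see \cite{Vai,ABOT}. The other is \eqref{red}, which acts on the differences $\la_0-\la_k$ as the fully subtractive algorithm. This algorithm is known to govern the connectivity of graphs like the one in Section~6, in percolation theory \cite{MN} and in the Fine--Wilf theorem for several periods \cite{CMR,TZ}. The gasket arises in the same way for systems of partial isometries of an interval \cite{Lev,AHS}. Theorem~\ref{T3} adapts these ideas. What is new here is their role in factorization, that is, Theorems~\ref{T1}, \ref{T2} and~\ref{T4}.
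\end{remark}

Sections 2--4 contain notation, preliminary observations and auxiliary lemmas. The four theorems are proved in Sections 5--8, respectively, and Corollary~\ref{C1} at the end of Section~7. Section~9 gives examples.

\section{Notation and definitions}

Let $\cR$ be the field of rational functions. We put $\wt f(x)=\overline{f(\bar x)}$ for functions and $\wt A=[\wt{A_{ji}}]$ for matrices, so that $\wt A=A^*$ on $\bR$ and $\wt{e_\mu}=e_{-\mu}$. A square matrix $V$ is {\em paraunitary} if $V\wt V=I$.

Let $\cN$ be the ring of formal series $f=\sum_\mu[f]_\mu e_\mu$, $[f]_\mu\in\cR$, whose set of frequencies
\[
\spec f=\{\mu\in\bR:[f]_\mu\ne0\}
\]
meets each half-line $(-\infty,T]$ in a finite set. Put $v(f)=\min\spec f$, $v(0)=\infty$, and $\cN_+=\{f:v(f)\ge0\}$. The same notation is used for vectors and matrices, and $\cN_+^m$ denotes the set of columns. If $f$ is scalar and $v(f)=0$, the geometric series shows that $f^{-1}\in\cN_+$ and that $\spec f^{-1}$ lies in the additive semigroup generated by $\spec f$.

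The functions $e_\mu$ are linearly independent over $\cR$. Hence the quasi-polynomials form a subring $\cQ$ of $\cN$. Its invertible elements are the nonzero monomials $Re_\mu$. We write $\cQ_+$ and $\cQ_-$ for the quasi-polynomials with nonnegative and nonpositive frequencies, respectively, and
\[
\Delta(\al)=\diag(1,\ldots,1,e_\al).
\]

An {\em explicit construction} consists of finitely many arithmetic operations, comparisons, evaluations of exponentials, and factorizations of scalar polynomials. When the coefficients of $\phi$ are constant, only square roots are needed in place of the last two operations.

\section{Preliminary observations}

\subsection*{3.1}
If $a,b\in\cR$ are not both zero, scalar factorization gives $\rho\in\cR$ with $\rho\wt\rho=a\wt a+b\wt b$. Right multiplication by the paraunitary matrix $\rho^{-1}\left(\begin{smallmatrix}b&\wt a\\-a&\wt b\end{smallmatrix}\right)$ takes $(a,b)$ to $(0,\wt\rho)$. Composing such rotations we obtain, for each row $\ga\in\cR^{1\times(m-1)}$, a rational paraunitary matrix $\Theta(\ga)$ such that only the last entry of $(\ga,1)\Theta(\ga)$ is nonzero. For $m=2$,
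\[
\Theta(\ga)=\frac1\rho\begin{pmatrix}1&\wt\ga\\-\ga&1\end{pmatrix},\qquad \rho\wt\rho=1+\ga\wt\ga .
\]

\subsection*{3.2}
Once the negative frequencies have been removed, only finitely many zeros and poles remain. They can be treated as in the rational case (cf.\ \cite{Eph}).

\begin{lemma}\label{poles}
Let $M\in\cQ^{m\times m}$ have bounded coefficients, and let $V\in\cQ^{m\times m}$ be paraunitary. Suppose that $MV\in\cQ_+^{m\times m}$ and $\det(MV)\in\cR\setminus\{0\}$. Then one can construct a rational paraunitary matrix $B$ such that $MVB$ is a spectral factor of $MM^*$.
\end{lemma}

\begin{proof}
Since $\sum_\mu[V]_\mu\wt{[V]_\mu}=I$, the coefficients of $V$, and hence those of $MV$, are bounded on $\bR$. Multiplying $MV$ by a scalar finite Blaschke product, we obtain an $H^\infty$ matrix with rational determinant.

Suppose that this determinant vanishes at a point $\zeta$ with $\operatorname{Im}\zeta>0$. After multiplication on the right by a constant unitary matrix, the first column vanishes at $\zeta$. Multiply this column by $(x-\bar\zeta)/(x-\zeta)$. The matrix stays in $H^\infty$, and its determinant loses one zero. After finitely many steps the determinant is a rational $H^\infty$ function without zeros in the open upper half-plane, and is therefore outer.
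\end{proof}

\subsection*{3.3}
The next lemma is a variant of Ritt's theorem \cite{Ritt} on entire quotients of exponential sums.

\begin{lemma}\label{quot}
Let the $\phi_j$ in \eqref{F} be quasi-polynomials with bounded coefficients. If $U$, or equivalently $S_+=FU$, has a closed form, then $S_+^{\pm1}\in\cQ_+^{m\times m}$ and $U\in\cQ^{m\times m}$.
\end{lemma}

\begin{proof}
By boundary uniqueness, the quotients which represent $S_+$ on $\bR$ give its meromorphic continuation to $\bC$. Since $\det S_+$ is constant, $S_+^{-1}$ has entries in $H^\infty$. Let $T=\max\spec S\ge0$. The identity $S_+=S\,\wt{S_+}^{\,-1}$, used in the lower half-plane, shows that each entry $f$ of $S_+$ has finitely many poles and satisfies $|f(x)|\le Ce^{T|\operatorname{Im}x|}$ for large $|x|$.

Write $f=a/b$ with $a,b\in\cQ$ and $v(b)=0$. Let $P\in\cQ$ be the sum of the terms of $ab^{-1}\in\cN$ with frequencies at most $T$. Then $v(a-bP)>T$. Choose $T'$ with $T<T'<v(a-bP)$, and a polynomial $q\ne0$ for which
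\[
h=q\,e_{-T'}\,(f-P)=q\,e_{-T'}\,\frac{a-bP}{b}
\]
is entire. This function has exponential type and grows at most polynomially on $\bR$. It tends to zero along the negative imaginary half-axis by the first expression, and along the positive one by the second. The Phragm\'en--Lindel\"of principle in the four quadrants shows that $h$ is a polynomial, so $h=0$.

Thus $f=P\in\cQ$. As $f$ is bounded on the positive imaginary half-axis, $v(f)\ge0$. The assertion on $S_+^{-1}$ follows from Cramer's rule, and that on $U$ from \eqref{U}.
\end{proof}

\section{Some auxiliary lemmas}

For a row $r\in\cN_+^{1\times(m-1)}$ and a number $L>0$, put
\[
\cM(r,L)=\{X\in\cN_+^m:\ v\big((r,1)X\big)\ge L\}.
\]
This set depends only on the terms of $r$ with frequencies below $L$. If no delay of $\phi$ exceeds $L$, then \eqref{F} gives
\begin{equation}\label{FM}
F^{-1}\cN_+^m=\Delta(-L)\,\cM(e_L\phi,L).
\end{equation}
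We call $(r,L)$ {\em realizable} if $\cM(r,L)=W\cN_+^m$ for some cascade $W$.

\begin{lemma}\label{real}
Let $\phi$ have bounded coefficients and delays at most $L$. Then $U$ is a cascade if and only if $(e_L\phi,L)$ is realizable.
\end{lemma}

\begin{proof}
If $U$ is a cascade, then $FU\cN_+^m=\cN_+^m$ by Lemma~\ref{quot}, and by \eqref{FM} we can take $W=\Delta(L)U$. Conversely, given $W$, put $V=\Delta(-L)W$. Then $FV\cN_+^m=\cN_+^m$. Hence $FV\in\cQ_+^{m\times m}$, and the monomial $\det V$ has frequency zero. Lemma~\ref{poles} gives $U=VB$.
\end{proof}

Let $\ga=[r]_0$. By Section~3.1,
\[
(r,1)\Theta(\ga)=u\cdot(g,1),\qquad v(u)=0,\quad v(g)>0,
\]
where $\spec g$ lies in the semigroup generated by $\spec r$. Hence
\begin{equation}\label{s1}
\cM(r,L)=\Theta(\ga)\,\cM(g,L).
\end{equation}
The last coordinate $y$ of any element of $\cM(g,L)$ satisfies $v(y)\ge\min(v(g),L)$. Therefore
\begin{align}
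\cM(g,L)&=\Delta(L)\,\cN_+^m&&\text{if } v(g)\ge L,\label{s2}\\
\cM(g,L)&=\Delta(\al)\,\cM(e_{-\al}g,L-\al)&&\text{if } 0<\al\le v(g),\ \al<L.\label{s3}
\end{align}

For $m=2$, these identities lead to the {\em Schur algorithm}. It starts from $(r_0,L_0)=(r,L)$ with $v(r)=0$ and computes
\begin{equation}\label{schur}
\begin{gathered}
\ga_n=[r_n]_0,\qquad g_n=\frac{r_n-\ga_n}{1+\wt{\ga_n}r_n},\qquad \al_n=v(g_n),\\
r_{n+1}=e_{-\al_n}g_n,\qquad L_{n+1}=L_n-\al_n .
\end{gathered}
\end{equation}
It {\em stops} as soon as $\al_n\ge L_n$. With incommensurate frequencies the $\al_n$ may be summable, so it need not stop.

\begin{lemma}\label{stop}
For $m=2$ and $v(r)=0$, the pair $(r,L)$ is realizable if and only if the Schur algorithm stops.
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{s1}--\eqref{s3}. Conversely, let $\cM(r,L)=W\cN_+^2$. Using permutation matrices if necessary, write the cascade as
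\[
W=e_\nu\,\Theta_0\Delta(\beta_1)\Theta_1\cdots\Delta(\beta_n)\Theta_n,\qquad\beta_j>0,
\]
with rational paraunitary $\Theta_j$ and the least possible $n$. We use induction on $n$.

For $0<j<n$ the matrix $\Theta_j$ has no zero entry. Otherwise it would be diagonal or antidiagonal, and the two adjacent factors $\Delta$ could be merged. Consequently
\[
[W]_\nu=\Theta_0\Pi\Theta_1\cdots\Pi\Theta_n\ne0,\qquad \Pi=\diag(1,0).
\]
The set $\cM(r,L)$ lies in $\cN_+^2$, and the coefficients $[X]_0$ of its elements fill exactly the line $\cR\cdot(1,-\ga_0)^T$. It follows that $\nu=0$, that $n\ge1$, and that the first column of $\Theta_0$ spans this line. So $\Theta(\ga_0)^{-1}\Theta_0$ is diagonal and can be absorbed into $\Theta_1$. By \eqref{s1},
\[
\cM(g_0,L)=\Delta(\beta_1)W'\cN_+^2,\qquad W'=\Theta_1\Delta(\beta_2)\cdots\Theta_n,
\]
and the second row of $[W']_0$ is nonzero.

The least value of $v$ on second coordinates is $\min(\al_0,L)$ on the left and $\beta_1$ on the right. Thus either the algorithm stops at once, or $\beta_1=\al_0<L$. In the latter case $\cM(r_1,L_1)=W'\cN_+^2$ by \eqref{s3}, and the induction hypothesis applies.
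\end{proof}

The last lemma will rule out accidental cancellations in \eqref{schur}. For $D>0$, let $\cP_D$ consist of the series $b/a$, where $a,b\in\cQ$ have frequencies in $[0,D]$ and
\[
v(a)=v(b)=0,\qquad a\cQ+b\cQ=\cQ,\qquad a\wt a+b\wt b\notin\cR .
\]
Taking $a=1$, we see that $\cP_D$ contains every quasi-polynomial with least frequency $0$ and largest frequency $D$.

\begin{lemma}\label{pers}
If $r_0\in\cP_D$, then $\al_0\le D$ and $e_{-\al_0}g_0\in\cP_D$.
\end{lemma}

\begin{proof}
We have $g_0=b'/a'$, where $a'=a+\wt{\ga_0}b$ and $b'=b-\ga_0a$. These functions have frequencies in $[0,D]$ and generate the same ideal as $a$ and $b$. Moreover,
\[
[a']_0=(1+\ga_0\wt{\ga_0})[a]_0\ne0,\qquad a'\wt{a'}+b'\wt{b'}=(1+\ga_0\wt{\ga_0})(a\wt a+b\wt b)\notin\cR .
\]
If $b'=0$, then $a'$ is invertible in $\cQ$, hence a monomial, and $a'\wt{a'}\in\cR$, a contradiction. So $\al_0=v(b')\le D$, and the pair $a'$, $e_{-\al_0}b'$ has all the required properties.
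\end{proof}

\section{Constructive proof of Theorem \ref{T1}}

Let $\Sigma(\La)$ be the additive semigroup generated by the numbers $\la_0-\la$, $\la\in\La$. By induction on the number of reductions we prove the following claim, in which the coefficients need not be bounded:

\smallskip
{\em If $\La$ terminates, $r\in\cN_+^{1\times(m-1)}$, and $\spec r\cap[0,\la_0)\subset\Sigma(\La)$, then $(r,\la_0)$ is realizable.}
\smallskip

Discard the terms of $r$ with frequencies at least $\la_0$, and apply \eqref{s1}. Then $\spec g\subset\Sigma(\La)\setminus\{0\}$. If $\La=\{\la_0\}$, this means that $g=0$, and \eqref{s2} proves the claim.

Otherwise $\al=\la_0-\la_1$ is the least positive element of $\Sigma(\La)$. By \eqref{s3}, it suffices to realize $(e_{-\al}g,\la_1)$. Here $\la_1=\max\La'$, and every frequency of $e_{-\al}g$ has the form
\[
\mu=\sum_{j=1}^k(\la_0-\la_{i_j})-\al=(k-1)\al+\sum_{j=1}^k(\la_1-\la_{i_j}),\qquad k\ge1,\quad i_j\ge1 .
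\]
The last sum belongs to $\Sigma(\La')$. If $k\ge2$ and $\mu<\la_1$, then $\al<\la_1$. In that case $\la_1-\al=2\la_1-\la_0$ belongs to $\La'$, and so $\al\in\Sigma(\La')$. Thus all frequencies of $e_{-\al}g$ below $\la_1$ lie in $\Sigma(\La')$, and the induction hypothesis applies.

The claim applies to $r=e_{\la_0}\phi$, so $U$ is a cascade by Lemma~\ref{real}. Let $L_0>\dots>L_n$ be the largest elements of $\La$ and of its successive reductions, and let $\ga_0,\ldots,\ga_n$ be the rows met along the way. The construction gives $U=VB$, where
\begin{equation}\label{casc}
V=\Delta(-L_0)\,\Theta(\ga_0)\,\Delta(L_0-L_1)\,\Theta(\ga_1)\cdots\Delta(L_{n-1}-L_n)\,\Theta(\ga_n)\,\Delta(L_n)
\end{equation}
and $B$ comes from Lemma~\ref{poles}. If the coefficients of $\phi$ are constant, the $\Theta(\ga_j)$ can be taken constant and $B=I_m$. \qed

\section{Proof of Theorem \ref{T2}}

Let $G(\La)$ be the graph with vertex set $\bR$ in which $s\ge0$ is joined to $u<0$ whenever $s-u\in\La$. We then write $s\sim u$. Let $G_0$ be the connected component of $0$. It is countable and has bounded degrees.

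\begin{lemma}\label{inf}
If $\La$ does not terminate, then $G_0$ is infinite.
\end{lemma}

\begin{proof}
For $0\le s<2\la_1-\la_0$, the points
\[
s,\qquad s-\la_1,\qquad s-\la_1+\la_0,\qquad s-(2\la_1-\la_0)
\]
form a path in $G(\La)$. Hence points connected in $G(\La')$ are connected in $G(\La)$. If $L_n$ is the largest element of the $n$th reduction, then $-L_n$ is adjacent to $0$ in the graph of that reduction. So $G_0$ contains all the points $-L_n$, and they are distinct.
\end{proof}

Define a matrix $K$, indexed by the vertices, by
\[
K_{us}=-R_{s-u},\qquad K_{su}=\wt{R_{s-u}}\qquad (s\ge0>u,\ s\sim u),
\]
with all other entries zero. Let $\delta$ be the indicator vector of the vertex $0$.

\begin{lemma}\label{sys}
If $U$ has a closed form, then there is a finitely supported vector $w$ with entries in $\cR$ such that
\begin{equation}\label{w}
w=\delta+Kw .
\end{equation}
\end{lemma}

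\begin{proof}
We use Lemma~\ref{quot}. Put $\xi=\wt{[S_+]_0}\,(1,0)^T$ and $X=U\xi=(a,y)^T$. Then
\[
\begin{pmatrix}a\\ \phi a+y\end{pmatrix}=FX=S_+\xi\in\cQ_+^2,\qquad
\begin{pmatrix}a-\wt\phi y\\ y\end{pmatrix}=\wt F^{-1}X=\wt{S_+}^{\,-1}\xi\in\cQ_-^2,
\]
and the second vector has coefficient $(1,0)^T$ at frequency zero. In particular, $y$ has only negative frequencies. Put $w_\mu=[a+y]_\mu$. The relations $[\phi a+y]_u=0$ for $u<0$ and $[a-\wt\phi y]_s=\delta_s$ for $s\ge0$ are exactly \eqref{w}.
\end{proof}

Let $K_c$ be the matrix $K$ for the constant coefficients $R_\la=c_\la$. For $\mu\in G_0$ at graph distance $n$ from $0$, put $N_\mu(c)=(K_c^n\delta)_\mu$, and define
\[
\cC=\{c\in\bC^\La:\ N_\mu(c)\ne0\text{ for all }\mu\in G_0\}.
\]
Along a path from $0$, downward and upward steps alternate. Hence $N_\mu(c)$ is $(-1)^{\lceil n/2\rceil}$ times a nonempty sum, over the shortest paths from $0$ to $\mu$, of products with a factor $c_\la$ for each step $-\la$ and a factor $\overline{c_\la}$ for each step $+\la$. So $\cC$ contains all positive vectors. In particular, each $N_\mu$ is a nonzero polynomial in $c$ and $\bar c$, and $\cC$ has full measure.

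Suppose that $\La$ is free and all $c_\la\ne0$. For a path from $0$ to $\mu$, let $n_\la$ be the number of steps $+\la$ minus the number of steps $-\la$. Then $\sum n_\la\la=\mu$, while $\sum n_\la$ equals $0$ for $\mu\ge0$ and $-1$ for $\mu<0$. By freeness, $\mu$ determines the $n_\la$. All products in $N_\mu(c)$ therefore have the same argument, and $c\in\cC$.

Now let $c\in\cC$, and assume that $U$ has a closed form. We show that the vector $w$ of Lemma~\ref{sys} vanishes nowhere on $G_0$. This contradicts Lemma~\ref{inf}.

In case (a), let $l$ be the least integer such that all $w_\mu$ are $O(x^l)$ at infinity. Equation \eqref{w} gives $l\le\max(0,l-k)$, so $l\le0$. Iterating \eqref{w}, we get $w=\sum_{j\le n}K^j\delta+K^{n+1}w$. Hence, for $\mu$ at distance $n$ from $0$,
\[
w_\mu(x)=N_\mu(c)\,x^{-kn}+O(x^{-kn-1}),
\]
and $w_\mu\ne0$.

In case (b), $K=tK_c$, and $K_c$ is a bounded skew-adjoint operator on $\ell^2(G_0)$. Evaluate $w$ at a real point which is not a pole. Its restriction to $G_0$ must equal $(I-tK_c)^{-1}\delta$. Each coordinate of the latter vector is a real-analytic function of $t\in\bR$ whose Taylor series at $0$ begins with $N_\mu(c)t^n$. It therefore has at most countably many zeros. If $t$ lies outside the union of these zero sets, no coordinate vanishes. \qed

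\section{Terminating sets of delays}

\begin{proof}[Proof of Theorem \ref{T3}]
If $\La\subset a+h\bZ$ with $h>0$, then the same holds for $\La'$, and the largest element decreases by at least $h$. So $\La$ terminates.

(i) If $\La$ is free, then so is $\La'$, and $2\la_1-\la_0\notin\La$. A reduction which keeps the reflected element leaves $\ep$ unchanged. A reduction which discards it replaces $\ep$ by $\ep+(2\la_1-\la_0)\le\ep$. Since $\ep>0$ for a one-point set, the condition is necessary.

Conversely, let $\ep>0$. Until an element is discarded, each reduction lowers the largest element by $\la_0-\la_1\ge\ep$. So an element is discarded eventually. For $d=2$ two elements then remain, and they lie in an arithmetic progression.

(ii) Put $p_k=\la_k+\ep/2$, $k=1,2,3$. The pairwise sums of the $p_k$ are the differences $\la_0-\la_j$, so the $p_k$ are linearly independent over $\bQ$. We have
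\[
q:=p_1-p_2-p_3=(2\la_1-\la_0)+\ep/2 .
\]
Thus, as long as four elements remain, reduction acts on $p$ by the rule which defines $\eta$. An element is discarded at the first step with $q\le\ep/2$. The three remaining elements then satisfy $\la_1-\la_2-\la_3=q+\ep/2$. By (i), $\La$ terminates if and only if this $q$ exceeds $-\ep/2$.

If $q<0$, then $\eta(p)=-q$, and we obtain the stated condition. To treat $0\le q\le\ep/2$, note that the least entry of a triple never increases, and that each new entry satisfies
\[
p_{\max}-p_{\rm mid}-p_{\min}\ge-p_{\min}.
\]
Consequently,
\begin{equation}\label{eta}
\eta(p)\le\text{the least entry of any nonnegative triple in the orbit of }p .
\end{equation}
For rationally independent entries the inequality is strict, because no entry vanishes and no two coincide. So $\eta(p)<q\le\ep/2$, as required.

Next we show that $\eta$ is continuous. One step of the rule is a continuous map of unordered triples. If $\eta(p)>0$, then by \eqref{eta} all triples preceding the negative entry are strictly positive. Nearby orbits then produce a negative entry at the same step, which gives continuity at $p$.

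If $\eta(p)=0$, the least entry tends to $0$, since each step lowers the sum by at least twice that entry. Given $\theta>0$, consider the first triple in the orbit whose least entry is below $\theta$. For all $p'$ near $p$, the corresponding triple exists and has its least entry in $(-\theta,\theta)$. So $\eta(p')<\theta$ by \eqref{eta} and the definition of $\eta$.

Finally, $(p,\ep)$ are linear coordinates on quadruples. The free terminating quadruples are the free points of the open set $O=\{\ep>2\eta(p)\}$, and they are dense in $O$. By continuity, a point with $\ep=0$ lies in $\overline O$ if and only if $\eta(p)=0$.
\end{proof}

\begin{remark}
No finite Boolean combination of polynomial inequalities singles out the terminating quadruples among the free ones. Indeed, the interior of such a semialgebraic set would have the same closure as $O$, and the gasket would be semialgebraic. But its Hausdorff dimension lies strictly between $1.19$ and $2$ \cite{AHS,GM}.
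\end{remark}

\begin{proof}[Proof of Corollary \ref{C1}]
Suppose that $\Gamma$ contains incommensurable numbers $\la_1>\la_2>0$. The set $\{\la_1+\la_2,\la_1,\la_2\}$ is free and has $\ep=0$. Theorems~\ref{T3} and~\ref{T2} give a counterexample of the form $M=F$.

Otherwise, the frequencies of a given $M$ lie in some $h\bZ$. By induction on the size, as in \cite{JLE,EMS}, we find a paraunitary $V$ with frequencies in $h\bZ$ and rational determinant such that $MV$ has entries in $\cQ_+$. Let $V'$ do this for the leading block $M'$. Then
\[
\begin{pmatrix}M'&0\\ \zeta&f\end{pmatrix}\begin{pmatrix}V'&0\\0&1\end{pmatrix}
=\begin{pmatrix}M'V'&0\\0&f\end{pmatrix}\begin{pmatrix}I&0\\ \zeta V'/f&1\end{pmatrix}.
\]
The delays in the last factor lie in an arithmetic progression. So Section~5 provides a matrix \eqref{casc}, with frequencies in $h\bZ$, which completes the inductive step. Lemma~\ref{poles} then gives the spectral factor.
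\end{proof}

\section{Cascades with arbitrary coefficients}

In this section we prove Theorem~\ref{T4}. Apply \eqref{schur} to $r_0=e_{\la_0}\phi$ and $L_0=\la_0$. By Lemmas~\ref{real} and~\ref{stop}, $U$ is a cascade if and only if the algorithm stops. We may assume that $d\ge1$.

\subsection*{8.1. Proof of (i)}
We show by induction that at stage $n$ there are rationally independent numbers $0<\beta_1<\dots<\beta_d$ with the following properties:
\begin{itemize}
\item $r_n$ is a power series in the variables $Z_k=e_{\beta_k}$;
\item for each $k$, the series obtained by setting all variables except $Z_k$ to zero belongs to $\cP_{\beta_k}$;
\item the $n$th reduction of $\La$ consists of the positive numbers among $L_n$ and $L_n-\beta_1,\ldots,L_n-\beta_d$.
\end{itemize}
For $n=0$ take $\beta_k=\la_0-\la_k$.

Setting variables to zero commutes with the passage from $r_n$ to $g_n$. By Lemma~\ref{pers}, every $Z_k$ therefore occurs in $g_n$ with a nonzero coefficient. Hence $\al_n=\beta_1$, and the algorithm stops at stage $n$ exactly when the $n$th reduction is a one-point set.

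Otherwise $r_{n+1}=g_n/Z_1$ is a power series in $Z_1,Z_2/Z_1,\ldots,Z_d/Z_1$. A monomial of $g_n$ of total degree $j$ becomes a monomial of degree $j-1$ in the first new variable. The part of $r_{n+1}$ depending only on $Z_1$ lies in $\cP_{\beta_1}$ by Lemma~\ref{pers}. For $k\ge2$, the part depending only on $Z_k/Z_1$ is
\[
[g_n]_{\beta_1}+[g_n]_{\beta_k}Z_k/Z_1\in\cP_{\beta_k-\beta_1}.
\]
Finally, $L_{n+1}-(\beta_k-\beta_1)=L_n-\beta_k$, and $L_{n+1}-\beta_1$ is the reflection of $L_n$ in $L_{n+1}$. So the numbers $\beta_1,\beta_2-\beta_1,\ldots,\beta_d-\beta_1$, arranged in increasing order, have the three properties at stage $n+1$. \qed

\subsection*{8.2. Proof of (ii)}
Sufficiency follows from Theorems~\ref{T1} and~\ref{T3}. Suppose that $\La$ lies in no arithmetic progression. Then the group $\Gamma$ generated by $\spec r_0$ has rank at least two. Choose an additive map $\chi:\Gamma\to\bR$ such that $\chi(\mu)/\mu$ is not constant on $\spec r_0\setminus\{0\}$, and represent $\mu\in\Gamma$ by the point $\widehat\mu=(\mu,\chi(\mu))$ of the plane.

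A {\em frame} of $r_n$ is a pair of positive numbers $D_\pm\in\Gamma$ whose slopes $\sigma_\pm=\chi(D_\pm)/D_\pm$ satisfy $\sigma_-<\sigma_+$, and such that
\begin{itemize}
\item all frequencies of $r_n$ lie in the angle $\sigma_-\mu\le\chi(\mu)\le\sigma_+\mu$;
\item the part $r_n^\pm$ of $r_n$ supported on the side of slope $\sigma_\pm$ belongs to $\cP_{D_\pm}$.
\end{itemize}
The quasi-polynomial $r_0$ has a frame: take the extreme slopes and the largest frequency on each side. In this frame $D_\pm=\la_0-\la_\pm$ for two distinct delays $\la_\pm$.

\begin{lemma}\label{frame}
Let $D_\pm$ be a frame of $r_n$, let $T$ be the closed triangle with vertices $0,\widehat D_+,\widehat D_-$, and put $\al=\al_n$. Then $\al\le\min(D_+,D_-)$, and $e_{-\al}g_n$ has a frame $D'_\pm$ with the following property for each choice of sign. If $\widehat\al$ lies on the side of slope $\sigma_\pm$, then $D'_\pm=D_\pm$. Otherwise $D'_\pm\le D_\pm-\al$ and $\widehat\al+\widehat{D'_\pm}\in T$.
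\end{lemma}

\begin{proof}
The series supported in the angle form a ring, and restriction to a side is a homomorphism. So $g_n$ is supported in the angle, and Lemma~\ref{pers} gives $y_\pm:=v(g_n^\pm)\le D_\pm$. Hence $\al\le\min(D_+,D_-)$ and $\widehat\al\in T$.

We treat the upper side; the lower one is symmetric. If $\widehat\al$ lies on it, then $\al=y_+$. The series $e_{-\al}g_n$ has the same upper slope, and its part on that side is $e_{-\al}g_n^+$, which lies in $\cP_{D_+}$ by Lemma~\ref{pers}.

Otherwise $\al<y_+$ and $h:=\sigma_+\al-\chi(\al)>0$. For $\mu\in\spec g_n$ with $\mu>\al$,
\[
\frac{\chi(\mu-\al)}{\mu-\al}\le\sigma_++\frac h{\mu-\al},
\]
with equality at $\mu=y_+$. So the left side has a maximum $\sigma'_+>\sigma_+$, which is attained only among the finitely many $\mu\le y_+$. Let $\al+D'_+$ be the largest maximizer. The part of $e_{-\al}g_n$ on the new side is a quasi-polynomial with least frequency $0$ and largest frequency $D'_+\le y_+-\al$. It therefore belongs to $\cP_{D'_+}$. The point $\widehat\al+\widehat{D'_+}$ lies vertically between the segment $[\widehat\al,\widehat y_+]$ and the segment $[0,\widehat y_+]$, and so it belongs to $T$.

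In all cases $\sigma'_-\le\sigma_-<\sigma_+\le\sigma'_+$, so $D'_\pm$ is a frame.
\end{proof}

Follow these frames along the algorithm, and put $E_n=D_++D_--L_n$ at stage $n$. The point $\widehat\al_n$ cannot lie on both sides, so $E_{n+1}\le E_n$. If $E_n\le0$, then $\al_n\le D_+<L_n$. Thus
\begin{equation}\label{cert}
E_n\le0\text{ for some }n\quad\Longrightarrow\quad\text{the algorithm never stops.}
\end{equation}
Under the hypothesis of (ii), $E_0=\la_0-\la_+-\la_-\le0$, and so $U$ is not a cascade. \qed

\subsection*{8.3. Proof of (iii)}
We show that for $\Gamma$ of rank two the converse of \eqref{cert} holds. The decision procedure is then to run \eqref{schur} until it stops or $E_n\le0$.

The points $\widehat\mu$ now form a lattice. Rescaling $\chi$, we may assume that it has covolume one. Then $J=|\det(\widehat D_+,\widehat D_-)|$ is a positive integer.

If $\widehat\al$ lies on neither side, the triangle with vertices $\widehat\al$ and $\widehat\al+\widehat{D'_\pm}$ lies in $T$ and misses the vertex $0$. So $J$ decreases strictly. If $\widehat\al$ lies, say, on the upper side, the new value of $J$ is
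\[
|\det(\widehat D_+,\widehat\al+\widehat{D'_-})|\le J,
\]
with equality only when $\al+D'_-=D_-$.

Suppose that the algorithm never stops. From some stage on $J$ is constant. Each later step then lies on one side, keeps the corresponding number $D_\pm$, and lowers the other by exactly $\al_n$. So $E_n$ is eventually constant.

For such a step on the upper side, $\al_nJ/D_+=|\det(\widehat\al_n,\widehat D_-)|\ge1$, that is, $D_+\le J\al_n$. The same holds for the lower side. Since $\sum\al_n\le\la_0$, we have $\al_n\to0$. One side, say the upper, is used infinitely often, and so $D_+\to0$. As $D_+$ changes only at steps on the lower side, these also occur infinitely often, and $D_-\to0$. The eventual value of $E_n$ is therefore $-\lim L_n\le0$. \qed

\section{Examples}

\subsection*{9.1}
Let $\phi=e_{-\la_0}+e_{-\la_1}+e_{-\la_2}$ with $\la_0\ge2\la_1\ge4\la_2$. An example is the free set $\{3,\sqrt2,1/2\}$. Each reduction discards an element, and Section~5 gives $\ga_0=1$, $\ga_1=1/2$, $\ga_2=2/5$. With $z_k=e_{\la_k}$, formula \eqref{casc} yields
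\[
U=\frac1{\sqrt{290}}\begin{pmatrix}a&b\\-\wt b&\wt a\end{pmatrix},\qquad
S_+=\frac1{\sqrt{290}}\begin{pmatrix}a&b\\ k&l\end{pmatrix},
\]
where
\begin{align*}
a&=10-5\frac{z_0}{z_1}-2\frac{z_1}{z_2}-4\frac{z_0}{z_2},&
b&=10z_0+5z_1+4z_2-2\frac{z_0z_2}{z_1},\\
k&=-5\frac{z_0}{z_1^2}-9\frac{z_0}{z_1z_2}-2\frac{z_1}{z_2^2}-4\frac{z_0}{z_2^2},&
l&=29+8\frac{z_0}{z_1}+5\frac{z_1}{z_2}+10\frac{z_0}{z_2}-2\frac{z_0z_2}{z_1^2}.
\end{align*}
All frequencies of $S_+$ are nonnegative, and $\det S_+=1$.

\subsection*{9.2}
On the threshold of Theorem~\ref{T3}(i) there are no exceptional coefficients. Let $\La=\{1,\theta,1-\theta\}$ with irrational $\theta\in(0,1)$. Contracting the edges $\{s,s-1\}$, $0\le s<1$, turns the non-isolated part of $G(\La)$ into the graph of the rotation by $\theta$ on $\bR/\bZ$. Hence $G_0$ is an infinite tree.

Suppose that \eqref{w} has a finitely supported solution. Evaluate it at a real point where it has no pole and no $R_\la$ vanishes. Since $K$ is then skew-Hermitian, every connected component of the support must contain $0$. The support is thus a finite nonempty subtree. Some vertex outside it has exactly one neighbour in it, and \eqref{w} fails at this vertex.

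So $S_+$ has no closed form for any nonzero coefficients. In particular this holds for
\[
S=\begin{pmatrix}1&\overline\phi\\ \phi&1+|\phi|^2\end{pmatrix},\qquad \phi(x)=e^{-ix}+e^{-i\theta x}+e^{-i(1-\theta)x}.
\]

\subsection*{9.3}
In general, the exceptional set in Theorem~\ref{T2}(b) cannot be omitted. Let $L=2+\sqrt2$ and
\[
\phi=e_{-L}\,\big(1+2e_1+2e_2+4e_{1+\sqrt2}+2e_3\big).
\]
The coefficients are positive. The delays include the non-terminating triple $\{2+\sqrt2,\,1+\sqrt2,\,1\}$, so by Theorems~\ref{T1} and~\ref{T2} the whole set does not terminate. However, below the frequency $L$ the function $e_L\phi$ agrees with the series
\[
r_0=\frac{1+e_1r_1}{1-e_1r_1},\qquad r_1=\frac{1+e_{\sqrt2}}{1-e_{\sqrt2}},
\]
for which \eqref{schur} gives $r_2=1$ and $g_2=0$. Hence $U$ is a cascade for $t=1$. We do not know whether exceptional values of $t$ occur for any free set $\La$.

\begin{thebibliography}{99}

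\bibitem{AAM} V.~M. Adukov, N.~V. Adukova, G.~Mishuris, \emph{An explicit Wiener--Hopf factorization algorithm for matrix polynomials and its exact realizations within ExactMPF package}, Proc. R. Soc. A 478 (2022), 20210941.

\bibitem{ABOT} M.~Alexis, L.~Becker, D.~Oliveira e Silva, C.~Thiele, \emph{An $SU(2n)$-valued nonlinear Fourier transform}, arXiv:2601.03987.

\bibitem{AS} P.~Arnoux, \v{S}.~Starosta, \emph{The Rauzy gasket}, in: Further Developments in Fractals and Related Fields, Birkh\"auser, New York, 2013, 1--23.

\bibitem{AHS} A.~Avila, P.~Hubert, A.~Skripchenko, \emph{On the Hausdorff dimension of the Rauzy gasket}, Bull. Soc. Math. France 144 (2016), 539--568.

\bibitem{BKS} A.~B\"ottcher, Yu.~I. Karlovich, I.~M. Spitkovsky, \emph{Convolution Operators and Factorization of Almost Periodic Matrix Functions}, Birkh\"auser, Basel, 2002.

\bibitem{CMR} M.~G. Castelli, F.~Mignosi, A.~Restivo, \emph{Fine and Wilf's theorem for three periods and a generalization of Sturmian words}, Theoret. Comput. Sci. 218 (1999), 83--94.

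\bibitem{DHS} I.~Dynnikov, P.~Hubert, A.~Skripchenko, \emph{Dynamical systems around the Rauzy gasket and their ergodic properties}, arXiv:2011.15043.

\bibitem{Eph} L.~Ephremidze, \emph{An elementary proof of the polynomial matrix spectral factorization theorem}, Proc. Roy. Soc. Edinburgh Sect. A 144 (2014), 747--751.

\bibitem{EMS} L.~Ephremidze, G.~Mishuris, I.~Spitkovsky, \emph{On the exact spectral factorization of rational matrix functions with applications to paraunitary filter banks}, arXiv:2312.03518.

\bibitem{GM} R.~Guti\'errez-Romo, C.~Matheus, \emph{Lower bounds on the dimension of the Rauzy gasket}, Bull. Soc. Math. France 148 (2020), 321--327.

\bibitem{JL} G.~Janashia, E.~Lagvilava, \emph{A method of approximate factorization of positive definite matrix functions}, Studia Math. 137 (1999), 93--100.

\bibitem{JLE} G.~Janashia, E.~Lagvilava, L.~Ephremidze, \emph{A new method of matrix spectral factorization}, IEEE Trans. Inform. Theory 57 (2011), 2318--2326.

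\bibitem{Lev} G.~Levitt, \emph{La dynamique des pseudogroupes de rotations}, Invent. Math. 113 (1993), 633--670.

\bibitem{MN} R.~W.~J. Meester, T.~Nowicki, \emph{Infinite clusters and critical values in two-dimensional circle percolation}, Israel J. Math. 68 (1989), 63--81.

\bibitem{QRS} D.~Quint, L.~Rodman, I.~M. Spitkovsky, \emph{New cases of almost periodic factorization of triangular matrix functions}, Michigan Math. J. 45 (1998), 73--102.

\bibitem{Ritt} J.~F. Ritt, \emph{On the zeros of exponential polynomials}, Trans. Amer. Math. Soc. 31 (1929), 680--686.

\bibitem{RSW} L.~Rodman, I.~M. Spitkovsky, H.~J. Woerdeman, \emph{Carath\'eodory--Toeplitz and Nehari problems for matrix valued almost periodic functions}, Trans. Amer. Math. Soc. 350 (1998), 2185--2227.

\bibitem{SY} I.~M. Spitkovsky, D.~Yong, \emph{Almost periodic factorization of certain block triangular matrix functions}, Math. Comp. 69 (2000), 1053--1070.

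\bibitem{TZ} R.~Tijdeman, L.~Zamboni, \emph{Fine and Wilf words for any periods}, Indag. Math. (N.S.) 14 (2003), 135--147.

\bibitem{Vai} P.~P. Vaidyanathan, \emph{Multirate Systems and Filter Banks}, Prentice Hall, Englewood Cliffs, NJ, 1993.

\bibitem{WM} N.~Wiener, P.~Masani, \emph{The prediction theory of multivariate stochastic processes. I. The regularity condition}, Acta Math. 98 (1957), 111--150.

\end{thebibliography}

\end{document}
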